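# GRADIENT FORMULAE FOR NONCONVEX GAUSSIAN PROBABILISTIC CONSTRAINTS UNDER A SHADOW CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi(x)=\mathbb P(g(x,\xi)\le0)$, where $x\in\mathbb R^n$, $\xi$ is an $m$-dimensional Gaussian vector, and $g$ is real valued and continuously differentiable. The gradient formula of van Ackooij and Henrion requires convexity of $g$ in $\xi$, strict feasibility of the mean, and a growth condition. We replace the first two requirements by a weaker *shadow condition*, which admits nonconvex events with singular boundaries. The function $\varphi$ remains continuously differentiable. Its gradient is a surface integral, and it is an integral over the sphere whenever rays from the mean are almost nowhere tangent to the boundary. These hypotheses hold generically, even for exponentially many decision variables. Suppose that $m\ge6$, that $n\le\frac1{8m-4}\binom{2m}{m}-m$, and that $g$ is smooth with derivatives of at most exponential growth in $\xi$. After almost any polynomial in $\xi$ of degree at most $m-2$ is added to $g$, the function $\varphi$ is continuously differentiable and the spherical formula holds at every $x$. For $n\ge\binom{2m}{m}$, nondifferentiability can persist under all small perturbations. We also give criteria for higher derivatives.

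**Key words.** probabilistic constraints, gradients of probability functions, spherical-radial decomposition, genericity, polynomial interpolation

**AMS subject classifications.** 90C15, 90C31, 28A75

## 1. Introduction.

A decision $x\in\mathbb R^n$ satisfies a probabilistic constraint at level $p$ if

$$\varphi(x):=\mathbb P(g(x,\xi)\le0)\ge p, \tag{1.1}$$

where $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $\xi$ is a random vector. Nonlinear programming methods for such constraints need $\nabla\varphi$; see [11] for background. When $\xi$ is standard Gaussian, its length and direction are independent. The length has the chi-density $\chi$ with $m$ degrees of freedom, and the direction has the uniform law $\mu$ on the sphere $\mathbb S^{m-1}$. Hence $\varphi$ can be computed by sampling directions, and one would like to obtain $\nabla\varphi$ from the same sample.

Van Ackooij and Henrion [16, Theorem 3.10] justified this for unbounded events, after earlier work of Royset and Polak [13] on bounded ones. They assume that $g$ is $C^1$ and convex in its second argument $z$, that $g(\bar x,0)<0$, and that $\nabla_xg$ grows at most polynomially (or exponentially) in $z$. Then $\varphi$ is $C^1$ near $\bar x$, and

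$$\nabla\varphi(x)=-\int_{\mathbb S^{m-1}}\ \sum_{r\in\mathcal R(x,v)}\frac{\chi(r)}{|\langle\nabla_zg(x,rv),v\rangle|}\,\nabla_xg(x,rv)\,d\mu(v). \tag{1.2}$$

Here $\mathcal R(x,v)$ is the set of simple positive zeros of $r\mapsto g(x,rv)$. In their setting it has at most one element.

With convexity retained, the theory has been extended to systems [17], to Lipschitz data under a much weaker growth condition [8], to second derivatives [18], to set-valued constraints [21], and to Gaussian mixtures [5]. Structured nonconvex models, in particular quadratic ones, are treated in [19, 20]. Recent work concerns Lipschitz continuity of the gradient [15] and infinite-dimensional noise [22]. The classical surface formula [14] does not need convexity, but it assumes bounded events and $\nabla_zg\ne0$ on their boundaries.

This last requirement cannot be secured by perturbing the data. Already for $n=1$, a bounded event has to pass through a *singular zero*, where $g=0$ and $\nabla_zg=0$, in order to change its topology. The larger $n$ is, the more degenerate the unavoidable singular zeros become. Sard's theorem can remove them for almost every $x$, but it says nothing about the remaining decisions.

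In this paper we allow singular zeros. Our hypothesis bounds the coordinate projections, or shadows, of the set of nearly singular zeros, together with the number of zeros on coordinate lines. The resulting Theorem 3.8 contains [16, Theorem 3.10]. The main work is to show how rarely the hypothesis fails (Theorem 4.5 and Corollary 4.6). Let $g$ be any smooth function whose derivatives grow at most exponentially in $z$, and let

$$m\ge6,\qquad n\le\frac1{8m-4}\binom{2m}{m}-m. \tag{1.3}$$

Then, for almost every polynomial $q(z)$ of degree at most $m-2$, the probability function of $g+q$ is $C^1$ and satisfies (1.2) at *every* $x\in\mathbb R^n$. Neither convexity nor a constraint qualification is assumed. The bound allows $n=2421$ for $m=10$, and more than $8\cdot10^8$ decision variables for $m=20$. It is optimal up to a factor of order $m$, since the conclusion fails for $n\ge\binom{2m}{m}$.

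To our knowledge, no such genericity result was available. The closest work on singular zeros is algebraic: Aizenbud and Avni [1], and Reiser [12] over the reals, obtain continuous densities for images of smooth compactly supported measures under flat algebraic maps whose fibers have rational singularities. We do not use these results. Perturbing by almost every polynomial comes from the theory of prevalence [9], and its combination with interpolation at many points appears in [10]. The quantitative study of near-critical points goes back to Yomdin [23]. Our interpolation tool is the Alexander–Hirschowitz theorem [2, 4].

Section 2 presents the counterexamples. Section 3 proves the gradient formulae, and section 4 verifies their hypotheses for three classes of constraints.

## 2. Persistent nondifferentiability caused by singular zeros.

Throughout the paper, $\xi\sim\mathcal N(0,I_m)$.

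*Example* 2.1. Let $2k\le m$ and $g(x,z)=z_1^2+\dots+z_{2k}^2-x$. Then $\varphi(x)=0$ for $x\le0$, and $\varphi(x)/x^k$ has a positive limit as $x\downarrow0$. Thus $\varphi$ is not $C^k$.

With enough decision variables, no small perturbation restores differentiability. There are $\binom{2m}{m}$ multi-indices $\alpha\in\mathbb N_0^m$ with $|\alpha|\le m$, and we use them to label the first coordinates of $x$.

**PROPOSITION 2.2.** *Let $n\ge\binom{2m}{m}$ and*

$$g(x,z)=\sum_{|\alpha|\le m}x_\alpha z^\alpha+h(x,z).$$

*Here $h$ is any $C^\infty$ function such that $|\partial h/\partial x_0|\le1/2$ everywhere, and $|\partial_z^\alpha h(x,0)|\le1$ for $\|x\|_\infty\le1$ and $|\alpha|\le m$. Then there is a point at which $\varphi$ is neither differentiable nor locally Lipschitz.*

*Proof.* Fix any surplus coordinates of $x$ at zero. The continuous map $x\mapsto(-\partial_z^\alpha h(x,0)/\alpha!)_{|\alpha|\le m}$ sends the cube $\|x\|_\infty\le1$ into itself. By Brouwer's theorem it has a fixed point $x^*$. The Taylor polynomial of degree $m$ of $g(x^*,\cdot)$ at $0$ vanishes, so $|g(x^*,z)|\le C\|z\|^{m+1}$ for $\|z\|\le1$.

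Let $e_0$ be the unit vector of the coordinate $x_0$. Since $\partial g/\partial x_0\ge1/2$, there is $c>0$ such that, for small $t>0$,

$$\varphi(x^*-te_0)-\varphi(x^*+te_0)\ge\mathbb P\big(|g(x^*,\xi)|<t/2\big)\ge c\,t^{m/(m+1)}.$$

The right-hand side is not $O(t)$. ∎

In particular, $h$ may be any polynomial in $z$ with sufficiently small coefficients.

## 3. A gradient formula for Gaussian probabilities in the nonconvex case.

Let $g$ be continuously differentiable, let $U\subset\mathbb R^n$ be a closed ball of positive radius, and let $f$ be the density of $\xi$.

*Remark* 3.1. A distribution $\mathcal N(\bar\xi,LL^T)$ with invertible $L$ is covered by passing to $g(x,\bar\xi+Lz)$. This substitution preserves convexity, exponential growth bounds, and degrees of polynomials.

We write $Q_R:=[-R,R]^m$. The projection $\pi_i:\mathbb R^m\to\mathbb R^{m-1}$ deletes the $i$th coordinate, $|E|$ is the Lebesgue measure of $E$, and $\mathcal H^d$ is Hausdorff measure. For $m=1$, the space $\mathbb R^0$ is a point of measure one. The zeros, regular zeros, and tangential zeros of $g(x,\cdot)$ are

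$$\begin{aligned}
Z(x)&:=\{z\mid g(x,z)=0\},\\
Z^*(x)&:=\{z\in Z(x)\mid\nabla_zg(x,z)\ne0\},\\
T(x)&:=\{z\in Z^*(x)\mid\langle\nabla_zg(x,z),z\rangle=0\}.
\end{aligned}$$

The symbol $\Lambda_R$ stands for a quantity $Ce^{\kappa R}$ with $C\ge1$ and $\kappa\ge0$. These constants may change between occurrences, but they never depend on $x$, $R$, $\varepsilon$, or a dyadic index $j$.

**DEFINITION 3.1.** *For $x\in U$, put*

$$\Sigma(x,R,\varepsilon):=\{z\in Q_R\mid\exists x'\in U:\ \|x'-x\|\le\varepsilon,\ g(x',z)=0,\ \|\nabla_zg(x',z)\|\le\varepsilon\}.$$

*The function $g$ satisfies the* shadow condition of order $a>0$ *on $U$ if there is $\tau\ge0$ such that the following hold for all $x\in U$, $R\ge1$, $\varepsilon\in(0,1]$, and $i\le m$:*

* (S1) $|\pi_i\Sigma(x,R,\varepsilon)|\le\Lambda_R\,\varepsilon^{a+\tau}$.
* (S2) *On each line parallel to the $i$th axis, at most $\Lambda_R\,\varepsilon^{-\tau}$ points $z\in Z(x)\cap Q_R$ satisfy $|\partial_{z_i}g(x,z)|\ge\varepsilon$.*

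**DEFINITION 3.2.** *The function $g$ is* tempered *if it is $C^\infty$ and, for each compact $X\subset\mathbb R^n$, each partial derivative of $g$ (of order zero or more) is bounded by $Ce^{\kappa\|z\|}$ on $X\times\mathbb R^m$. The constants may depend on $X$ and on the derivative.*

For tempered functions, only the shadows need to be checked.

**LEMMA 3.3.** *Let $g$ be tempered, and put*

$$A(x,R,\varepsilon):=\{z\in Q_R\mid|g(x,z)|\le\varepsilon,\ \|\nabla_zg(x,z)\|\le\varepsilon\}.$$

*Suppose that, for some $s>0$,*

$$|\pi_iA(x,R,\varepsilon)|\le\Lambda_R\,\varepsilon^s\qquad\forall x\in U,\ R\ge1,\ \varepsilon\in(0,1],\ i\le m. \tag{3.1}$$

*Then $g$ satisfies the shadow condition of every order $a\in(0,s)$ on $U$.*

*Proof.* Since $|\pi_iA|\le(2R)^{m-1}$, a bound of the form (3.1) also holds for $\varepsilon>1$. The mean value theorem in $x$ gives $\Sigma(x,R,\varepsilon)\subset A(x,R,\Lambda_R\varepsilon)$. This proves (S1) with $\tau:=s-a$.

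Fix an integer $l\ge1/\tau$. Let $u:[-R,R]\to\mathbb R$ be the restriction of $g(x,\cdot)$ to a coordinate line in $Q_R$. Then $|u^{(l+1)}|\le\Lambda$ for some $\Lambda=Ce^{\kappa R}$. Put $\delta:=(\varepsilon/(2\Lambda))^{1/l}$.

If an interval of length at most $\delta$ contains $l+1$ zeros of $u$, then each of $u',\dots,u^{(l)}$ has a zero in it by Rolle's theorem. Repeated integration gives $|u'|\le\Lambda\delta^l<\varepsilon$ on that interval. So every interval of length at most $\delta$ contains at most $l$ zeros with $|u'|\ge\varepsilon$. Their total number is at most $l(2R/\delta+1)\le\Lambda_R\varepsilon^{-\tau}$. ∎

We now sort the regular zeros by the size of the gradient:

$$\begin{aligned}
Z_0(x)&:=\{z\in Z(x)\mid\|\nabla_zg(x,z)\|\ge1/2\},\\
Z_j(x)&:=\{z\in Z(x)\mid2^{-j-1}\le\|\nabla_zg(x,z)\|\le2^{1-j}\}\qquad(j\ge1).
\end{aligned}$$

The area and coarea formulae on $C^1$ manifolds are used as in [6, 3.2.20 and 3.2.22].

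**LEMMA 3.4.** *Under the shadow condition of order $a$,*

$$\int_{Z_j(x)\cap Q_R}\frac{d\mathcal H^{m-1}}{\|\nabla_zg\|}\le\Lambda_R\,2^{-j(a-1)}\qquad\forall x\in U,\ R\ge1,\ j\ge0.$$

*Proof.* The domain of integration is covered by its subsets $Y_1,\dots,Y_m$, where $Y_i$ is defined by $|\partial_{z_i}g|\ge\|\nabla_zg\|/\sqrt m$. On the hypersurface $Z^*(x)$, the Jacobian of $\pi_i$ is $|\partial_{z_i}g|/\|\nabla_zg\|$. The area formula therefore gives

$$\mathcal H^{m-1}(Y_i)\le\sqrt m\int_{\pi_iY_i}\#\big(Y_i\cap\pi_i^{-1}(w)\big)\,dw.$$

By (S2) with $\varepsilon=2^{-j-1}/\sqrt m$, the integrand is at most $\Lambda_R2^{j\tau}$. Moreover, $|\pi_iY_i|\le\Lambda_R2^{-j(a+\tau)}$. This is trivial for $j=0$, and for $j\ge1$ it follows from $Y_i\subset\Sigma(x,R,2^{1-j})$. Hence $\mathcal H^{m-1}(Y_i)\le\Lambda_R2^{-ja}$. Finally, $\|\nabla_zg\|^{-1}\le2^{j+1}$ on $Y_i$. ∎

For a scalar or vector function $h(x,z)$, define

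$$I[h](x):=\int_{Z^*(x)}\frac{h(x,z)}{\|\nabla_zg(x,z)\|}\,d\mathcal H^{m-1}(z).$$

We call $h$ *admissible* if it is continuous and, for some $\delta>0$, vanishes whenever $\|z\|\ge1/\delta$ or $\|\nabla_zg\|\le\delta$. The next lemma is the classical calculus on regular level sets; compare [14].

**LEMMA 3.5.** *If $h$ is admissible, then $I[h]$ is continuous. If, in addition, $g$ and $h$ are $C^\infty$, then $I[h]$ is $C^\infty$ and, componentwise,*

$$\partial_{x_l}I[h]=I[\mathcal D_lh],\qquad\mathcal D_lh:=\partial_{x_l}h-\operatorname{div}_z\Big(h\,\partial_{x_l}g\,\frac{\nabla_zg}{\|\nabla_zg\|^2}\Big).$$

*Proof.* Let $\eta_\varepsilon$ be a standard mollifier on $\mathbb R$, and put $I_\varepsilon[h](x):=\int h\,\eta_\varepsilon(g)\,dz$. We first show that $I[h]$ is continuous and that $I_\varepsilon[h]\to I[h]$ locally uniformly.

Restrict $x$ to a small neighborhood of a given point. By a finite partition of unity in $z$, we may assume that $h(x,\cdot)$ is supported in a fixed compact subset of an open box on which some $\partial_{z_i}g(x,\cdot)$ has no zero. There, $(x,z)\mapsto(x,w,t):=(x,\pi_iz,g(x,z))$ is a $C^1$ diffeomorphism. Let $\tilde h(x,w,t)$ be $h/|\partial_{z_i}g|$ in the new coordinates, extended by zero. It is continuous and has bounded support in $(w,t)$. Both claims follow from

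$$I[h](x)=\int\tilde h(x,w,0)\,dw,\qquad I_\varepsilon[h](x)=\iint\tilde h(x,w,t)\,\eta_\varepsilon(t)\,dw\,dt.$$

In the smooth case, use $\eta_\varepsilon'(g)=\langle\nabla_z(\eta_\varepsilon\circ g),\nabla_zg\rangle/\|\nabla_zg\|^2$ and integrate by parts. This gives $\partial_{x_l}I_\varepsilon[h]=I_\varepsilon[\mathcal D_lh]$. Since $\mathcal D_lh$ is smooth and admissible, we may pass to the limit and iterate. ∎

Our growth condition concerns only the zero set. It requires, for some $C>0$ and $\theta<1/2$, that

$$\|\nabla_xg(x,z)\|\le Ce^{\theta\|z\|^2}\qquad\forall x\in U,\ z\in Z(x). \tag{3.2}$$

It follows from either growth condition of [16], and it holds for every tempered function.

**COROLLARY 3.6.** *Assume* (3.2) *and the shadow condition of order $a>1$. Then $I[f\|\nabla_xg\|]$ is bounded on $U$, and $G:=-I[f\nabla_xg]$ is continuous on $U$. If $g$ is tempered and $a>2k-1$ for an integer $k\ge1$, then $G$ is $C^{k-1}$ on $\operatorname{int}U$.*

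*Proof.* Choose a smooth nondecreasing function $\beta$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1,\infty)$. Put

$$\omega_0:=\beta(\|\nabla_zg\|^2),\qquad\omega_j:=\beta(4^j\|\nabla_zg\|^2)-\beta(4^{j-1}\|\nabla_zg\|^2)\quad(j\ge1).$$

These nonnegative functions sum to one wherever $\nabla_zg\ne0$. If $(x,z)\in\operatorname{supp}\omega_j$ and $z\in Z(x)$, then $z\in Z_j(x)$. Choose also a smooth $\psi\ge0$, supported in $Q_1$, whose translates $\psi_\ell:=\psi(\cdot-\ell)$, $\ell\in\mathbb Z^m$, sum to one.

The functions $h_{j,\ell}:=\omega_j\psi_\ell f\nabla_xg$ are admissible. Lemma 3.4 with $R=\|\ell\|+1$, together with (3.2), gives some $c>0$ such that

$$\sup_UI[\|h_{j,\ell}\|]\le Ce^{-c\|\ell\|^2}2^{-j(a-1)}.$$

This is summable. So $I[f\|\nabla_xg\|]$ is bounded, and $G=-\sum_{j,\ell}I[h_{j,\ell}]$ is a uniformly convergent series of continuous functions.

Now let $g$ be tempered. Say that a family of smooth functions indexed by $(j,\ell)$ has *weight $\lambda$* if its members are supported in $\operatorname{supp}(\omega_j\psi_\ell)$ and, for $x\in U$, their derivatives of each order $r$ in $(x,z)$ are bounded by

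$$C_r\,e^{\kappa_r\|\ell\|-\|\ell\|^2/2}\,2^{j(\lambda+r)}.$$

Up to factors $Ce^{\kappa\|z\|}$, the chain rule bounds the derivatives of order $r$ of $\omega_j$ by $2^{jr}$. On $\operatorname{supp}\omega_j$, it bounds those of $\nabla_zg/\|\nabla_zg\|^2$ by $2^{j(r+1)}$. Thus $(h_{j,\ell})$ has weight $0$, and each $\mathcal D_l$ raises the weight by $2$.

By Lemmas 3.4 and 3.5, the derivatives of order $r$ of $I[h_{j,\ell}]$ are bounded on $U$ by $Ce^{-\|\ell\|^2/4}2^{j(2r+1-a)}$. This is summable for $r\le k-1$. ∎

It remains to identify $G$ with $\nabla\varphi$. In particular, we must show that the singular zeros contribute nothing.

**LEMMA 3.7.** *Assume* (3.2) *and the shadow condition of order $a>1$. Let $x_0,x_1\in U$ and $x_t:=x_0+t(x_1-x_0)$. Then*

$$\varphi(x_1)-\varphi(x_0)=\int_0^1\langle G(x_t),x_1-x_0\rangle\,dt.$$

*Proof.* Put $u(t,z):=g(x_t,z)$. Let $B$ be the set of those $z$ for which $u(t,z)=0$ and $\nabla_zu(t,z)=0$ for some $t\in[0,1]$. The set $B\cap Q_R$ is covered by $O(1/\varepsilon)$ sets $\Sigma(x_t,R,\varepsilon)$. By (S1), each has volume at most $2R\Lambda_R\varepsilon^a$. Since $a>1$, it follows that $|B|=0$. Each $Z(x_t)$ lies in the union of $B$ and a hypersurface, so it is a null set too.

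Consider the $C^1$ hypersurface

$$\Gamma:=\{(t,z)\in(0,1)\times\mathbb R^m\mid u=0,\ \nabla_zu\ne0\}.$$

On $\Gamma$, the projections onto $z$ and onto $t$ have Jacobians $|\partial_tu|/\|\nabla u\|$ and $\|\nabla_zu\|/\|\nabla u\|$, respectively. For Borel functions $h\ge0$ on $\Gamma$, the area and coarea formulae yield

$$\int_{\mathbb R^m}\sum_{t:(t,z)\in\Gamma}h(t,z)\,dz=\int_\Gamma h\,\frac{|\partial_tu|}{\|\nabla u\|}\,d\mathcal H^m=\int_0^1\!\!\int_{Z^*(x_t)}h\,\frac{|\partial_tu|}{\|\nabla_zu\|}\,d\mathcal H^{m-1}dt. \tag{3.3}$$

Take for $h$ the indicator of $\{\partial_tu=0\}$. This shows that, for almost every $z$, no point $(t,z)\in\Gamma$ has $\partial_tu=0$. Together with the first paragraph, it follows that, for almost every $z$, all zeros of $u(\cdot,z)$ in $[0,1]$ are interior, belong to $\Gamma$, and are simple. They are then finite in number, and

$$\mathbb 1_{\{u(1,z)\le0\}}-\mathbb 1_{\{u(0,z)\le0\}}=-\sum_{t:(t,z)\in\Gamma}\operatorname{sign}\partial_tu(t,z). \tag{3.4}$$

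By Corollary 3.6, (3.3) is finite for $h=f$. It therefore also holds for $h=f\operatorname{sign}\partial_tu$. Multiplying (3.4) by $f$ and integrating proves the lemma. ∎

We can now state the extension of [16, Theorem 3.10].

**THEOREM 3.8.** *Let $g$ be continuously differentiable and $\xi\sim\mathcal N(0,I_m)$. Suppose that, on a closed ball $U$,*

1. *$g$ satisfies the shadow condition of some order $a>1$;*
2. *$g$ satisfies the growth condition* (3.2).

*Then $\varphi$ is continuously differentiable on $\operatorname{int}U$, and*

$$\nabla\varphi(x)=-\int_{Z^*(x)}\frac{\nabla_xg(x,z)}{\|\nabla_zg(x,z)\|}\,f(z)\,d\mathcal H^{m-1}(z). \tag{3.5}$$

*The spherical formula* (1.2) *holds at every $x\in\operatorname{int}U$ with $\mathcal H^{m-1}(T(x))=0$. Both integrals converge absolutely. If $g$ is tempered and $a>2k-1$ for an integer $k\ge1$, then $\varphi$ is $C^k$ on $\operatorname{int}U$.*

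*Proof.* Corollary 3.6 and Lemma 3.7 give everything except (1.2). On $Z^*(x)\setminus T(x)$, write $z=rv$ with $r=\|z\|>0$. The radial projection $z\mapsto v$ has the positive Jacobian

$$\frac{|\langle\nabla_zg(x,z),v\rangle|}{r^{m-1}\|\nabla_zg(x,z)\|},$$

and its fiber over $v$ is $\{rv\mid r\in\mathcal R(x,v)\}$. Moreover, $\chi(r)=\mathcal H^{m-1}(\mathbb S^{m-1})\,r^{m-1}f(rv)$. If $T(x)$ is null, the area formula therefore turns (3.5) into (1.2). Applied to the norm of the integrand, it gives absolute convergence. ∎

*Remark* 3.2. The restriction $a>2k-1$ is optimal for every $k\ge1$, provided that $m\ge2k$. In Example 2.1, the set $\Sigma(x,R,\varepsilon)$ lies in $\{z_1^2+\dots+z_{2k}^2\le\varepsilon^2/4\}$, and each line carries at most two simple zeros. So the shadow condition holds with $a=2k-1$ and $\tau=0$, although $\varphi$ is not $C^k$.

## 4. Constraints satisfying the shadow condition.

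### 4.1. Convex constraints.

**PROPOSITION 4.1.** *Let $g$ be $C^1$ and convex in $z$, and let $g(\bar x,\hat z)<0$ for some $\hat z$. Then there is a ball $U$ around $\bar x$ on which $g$ satisfies the shadow condition of every order. If $\hat z=0$, then $T(x)=\emptyset$ for $x\in U$.*

*Proof.* Choose $U$ and $\delta>0$ with $g(\cdot,\hat z)\le-\delta$ on $U$. As in [16, Lemma 3.1], convexity gives

$$\langle\nabla_zg(x,z),z-\hat z\rangle\ge\delta\qquad\forall x\in U,\ z\in Z(x).$$

This proves the last assertion. It also shows that $\Sigma(x,R,\varepsilon)$ is empty for $\varepsilon<c/R$, with a fixed $c>0$. Hence $|\pi_i\Sigma|\le(2R)^{m-1}(R\varepsilon/c)^a$ for all $\varepsilon$ and all $a>0$. A convex function of one variable has at most two simple zeros. So (S1) and (S2) hold with $\tau=0$. ∎

The case $\hat z=0$ recovers [16, Theorem 3.10] from Theorem 3.8.

### 4.2. Singular zeros with a Hessian of sufficient rank.

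The next criterion can be checked on a given function. Its threshold is the one familiar from Gaussian quadratic forms, and Example 2.1 shows that it cannot be lowered. We write $\sigma_d$ for the $d$th largest singular value.

**PROPOSITION 4.2.** *Let $g$ be tempered, let $k\ge1$, and let $2k+1\le d\le m$. Suppose that, for some $c,\kappa>0$,*

$$|g|+\|\nabla_zg\|+\sigma_d(\nabla^2_{zz}g)\ge ce^{-\kappa\|z\|}\quad\text{on }U\times\mathbb R^m. \tag{4.1}$$

*Then Theorem 3.8 applies, and $\varphi$ is $C^k$ on $\operatorname{int}U$. If $g$ is a polynomial, then* (4.1) *holds as soon as $\operatorname{rank}\nabla_{zz}^2g\ge d$ at all singular zeros with $x\in U$.*

*Proof.* By Lemma 3.3, it suffices to prove (3.1) with $s=d-1>2k-1$. Fix $\Lambda=Ce^{\kappa'R}\ge1$ with the following properties on $Q_{R+1}$, for all $x\in U$: the maps $\nabla_zg(x,\cdot)$ and $\nabla^2_{zz}g(x,\cdot)$ are $\Lambda$-Lipschitz, and the left-hand side of (4.1) is at least $1/\Lambda$. Put $\varrho:=1/(4\Lambda^2)$. For $\varepsilon>\varrho/2$, the trivial bound $(2R)^{m-1}$ gives (3.1).

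Let $\varepsilon\le\varrho/2$ and $z_0\in A:=A(x,R,\varepsilon)$. Then $\sigma_d(\nabla^2_{zz}g(x,z_0))\ge1/(2\Lambda)$. So there is a $d$-dimensional subspace $V$ on which $\|\nabla^2_{zz}g(x,z_0)v\|\ge\|v\|/(2\Lambda)$. On the ball $B(z_0,\varrho)$, the Hessian differs from its value at $z_0$ by at most $1/(4\Lambda)$. Consequently,

$$\|\nabla_zg(x,z)-\nabla_zg(x,z')\|\ge\frac{\|z-z'\|}{4\Lambda}\qquad\text{for }z,z'\in B(z_0,\varrho),\ z-z'\in V.$$

The part of this ball where $\|\nabla_zg\|\le2\Lambda\varepsilon$ thus meets each translate of $V$ in a set of diameter at most $16\Lambda^2\varepsilon$. Its volume is at most $C(\Lambda^2\varepsilon)^d$.

Cover $A$ by at most $C(R/\varrho)^m$ balls $B(z_0,\varrho/2)$ with $z_0\in A$. The $\varepsilon$-neighborhood of $A$ lies in the union of the doubled balls, and $\|\nabla_zg\|\le2\Lambda\varepsilon$ on it. Its volume is therefore at most $\Lambda_R\varepsilon^d$. This volume is also at least $2\varepsilon|\pi_iA|$, which proves (3.1).

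Finally, let $g$ be a polynomial satisfying the rank condition. The reciprocal of the left-hand side of (4.1) is a continuous semialgebraic function on the closed semialgebraic set $U\times\mathbb R^m$. Such a function is bounded by a polynomial [3, Proposition 2.6.2]. ∎

For example, let $g(x,z)=z^TM(x)z+b(x)^Tz+c(x)$ with $C^\infty$ coefficients and symmetric $M$. Then $\varphi$ is $C^1$ near every $\bar x$ with $\operatorname{rank}M(\bar x)\ge3$, whatever the signature of $M(\bar x)$ and the values of $b$ and $c$.

### 4.3. Generic constraints.

For large $n$, genericity cannot be deduced from a rank condition. Once $n\ge\binom{m+2}{2}$, the fixed point argument of Proposition 2.2 produces persistent singular zeros at which the whole Hessian vanishes. We therefore estimate the shadows directly. A large shadow contains many configurations of points that are well suited to interpolation, and a random polynomial is unlikely to make all points of such a configuration nearly singular.

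Throughout this subsection, $g$ is tempered and

$$m\ge6,\qquad1\le D\le m-2,\qquad D\ne2,\qquad N:=\binom{m-1+D}{D},\qquad K:=\lfloor N/m\rfloor. \tag{4.2}$$

Let $\mathcal P_D$ be the space of real polynomials in $z$ of degree at most $D$, with Lebesgue measure on the coefficients. For $q\in\mathcal P_D$, put $g_q(x,z):=g(x,z)+q(z)$, and let $\varphi_q$ be the associated probability function.

The polynomials of degree at most $D$ in $m-1$ variables form a space of dimension $N\ge mK$. We use the following case of the Alexander–Hirschowitz theorem [2], [4, Theorem 1.1].

> *For all $(w_1,\dots,w_K)$ in a nonempty Zariski open subset of $(\mathbb C^{m-1})^K$, the $mK$ functionals $P\mapsto P(w_j)$ and $P\mapsto\partial_iP(w_j)$, with $j\le K$ and $i\le m-1$, are linearly independent on this space.*

All exceptional cases of that theorem have $D=2$ or $m-1\le4$, so (4.2) excludes them.

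We also need a nonconcentration inequality, of the kind studied by Gressman [7]. For a polynomial $\Delta$ in $w_1,\dots,w_K\in\mathbb R^{m-1}$, let $\deg_i\Delta$ be its total degree in the $K$ variables $w_{1,i},\dots,w_{K,i}$.

**LEMMA 4.3.** *Let $\Delta\ne0$ and $\nu>K+\max_i\deg_i\Delta$. Then there is $C>0$ such that, for all $R\ge1$ and all measurable $E\subset[-R,R]^{m-1}$,*

$$|E|^\nu\le CR^{(m-1)(\nu-K)}\int_{E^K}|\Delta|.$$

The proof is given in the appendix. Now write $z=(w,t)\in\mathbb R^{m-1}\times\mathbb R$. We consider two choices of a map $J_q$ with values in $\mathbb R^d$:

$$\text{(i)}\ \ J_q:=(g_q,\nabla_wg_q),\ d=m;\qquad\qquad\text{(ii)}\ \ J_q:=(g_q,\langle\nabla_zg_q,z\rangle),\ d=2.$$

The first controls singular zeros and the second controls tangential zeros. In either case, put

$$E_q(x,R,\varepsilon):=\pi_m\{z\in Q_R\mid\|J_q(x,z)\|_\infty\le\varepsilon\}.$$

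**LEMMA 4.4.** *Fix a closed ball $U\subset\mathbb R^n$ and a compact cube $\mathcal C\subset\mathcal P_D$. Let $\nu>DN/m$ in case* (i)*, and let $\nu$ be sufficiently large in case* (ii)*. For $R\ge1$ and $\varepsilon\in(0,1]$, there are measurable functions $S_{R,\varepsilon}$ on $\mathcal C$ such that*

$$\sup_{x\in U}|E_q(x,R,\varepsilon)|^\nu\le S_{R,\varepsilon}(q),\qquad\int_{\mathcal C}S_{R,\varepsilon}(q)\,dq\le\Lambda_R\,\varepsilon^{(d-1)K-n}. \tag{4.3}$$

*Proof.* We first choose a determinant. For fixed $x$ and fixed points $(w_j,t_j)$, the map

$$q\mapsto\big(J_q(x,w_j,t_j)\big)_{j\le K}\in\mathbb R^{dK} \tag{4.4}$$

is affine. Restrict its linear part to the span of the $N$ monomials $w^\alpha$ with $|\alpha|\le D$. The resulting $dK\times N$ matrix depends only on $w_1,\dots,w_K$, and its entries are polynomials with integer coefficients.

In case (i), its rows are the functionals of the Alexander–Hirschowitz theorem. In case (ii), they are $P(w_j)$ and $\sum_iw_{j,i}\partial_iP(w_j)$. These are independent whenever the rows of case (i) are independent and all $w_j\ne0$. In both cases, some $dK\times dK$ minor $\Delta(w_1,\dots,w_K)$ is therefore a nonzero polynomial. Let $\mathcal A$ be the set of exponents of its columns.

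In case (i), every term of the determinant uses each column once, and it uses exactly $K$ rows that differentiate in direction $i$. Hence

$$\deg_i\Delta=\sum_{\alpha\in\mathcal A}\alpha_i-K\le\sum_{|\alpha|\le D}\alpha_i-K=\frac{DN}{m}-K.$$

For the last equality, append the entry $D-|\alpha|$ to $\alpha$ and use the symmetry among the resulting $m$ entries. Thus Lemma 4.3 applies to $\Delta$ and $\nu$ in case (i). In case (ii), it applies for large $\nu$.

Next we discretize $x$ and $t$. The maps $J_q$, $q\in\mathcal C$, have a common Lipschitz constant $\Lambda=Ce^{\kappa R}\ge1$ on $U\times Q_R$. Choose $(\varepsilon/\Lambda)$-nets $\mathcal X\subset U$ and $\mathcal T\subset[-R,R]$ with

$$\#\mathcal X\le\Lambda_R\varepsilon^{-n},\qquad\#\mathcal T\le\Lambda_R\varepsilon^{-1}.$$

For $x'\in\mathcal X$, put

$$F_q(x'):=\{w\in[-R,R]^{m-1}\mid\exists t\in\mathcal T:\ \|J_q(x',w,t)\|_\infty\le3\varepsilon\}.$$

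Every set $E_q(x,R,\varepsilon)$ with $x\in U$ lies in some $F_q(x')$. So the first inequality of (4.3) holds for

$$S_{R,\varepsilon}(q):=\sum_{x'\in\mathcal X}|F_q(x')|^\nu.$$

This function is measurable because the relation $w\in F_q(x')$ is closed in $(q,w)$.

Fix $x'$, points $w_1,\dots,w_K$ with $\Delta\ne0$, and $t_1,\dots,t_K\in\mathcal T$. Freeze all coefficients of $q$ except those indexed by $\mathcal A$. Then (4.4) is an affine bijection of $\mathbb R^{dK}$ with determinant $\Delta$. The preimage of $[-3\varepsilon,3\varepsilon]^{dK}$ has measure $(6\varepsilon)^{dK}/|\Delta|$. Integrating over the frozen coefficients and summing over $\mathcal T^K$, we obtain

$$|\Delta(w_1,\dots,w_K)|\cdot\big|\{q\in\mathcal C\mid w_1,\dots,w_K\in F_q(x')\}\big|\le\Lambda_R\,\varepsilon^{(d-1)K}.$$

This is trivially true when $\Delta=0$ as well. Lemma 4.3 and Tonelli's theorem now give

$$\int_{\mathcal C}|F_q(x')|^\nu\,dq\le\Lambda_R\int_{\mathcal C}\int_{F_q(x')^K}|\Delta|\,dw_1\cdots dw_K\,dq\le\Lambda_R\,\varepsilon^{(d-1)K}.$$

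Summing over $\mathcal X$ proves the second inequality of (4.3). ∎

**THEOREM 4.5.** *Let $g$ be tempered, let $m,D,N,K$ be as in* (4.2)*, and let $k\ge1$ be an integer with*

$$n<(m-1)K-(2k-1)\frac{DN}{m}. \tag{4.5}$$

*Then the following hold for almost every $q\in\mathcal P_D$:*

1. *The function $g_q$ satisfies the assumptions of Theorem 3.8 on every ball, $\varphi_q$ is $C^k$ on $\mathbb R^n$, and* (3.5) *holds for $g_q$ at every $x$.*
2. *If also $n<K$, then* (1.2) *holds for $g_q$ at every $x$.*

*Proof.* It suffices to fix a ball $U$ and a cube $\mathcal C$, since increasing sequences of these exhaust $\mathbb R^n$ and $\mathcal P_D$.

By (4.5), we can choose $\nu>DN/m$ and $s>2k-1$ with $\nu s<(m-1)K-n$. Apply Lemma 4.4 in case (i), and let $Ce^{\kappa R}$ be the factor in (4.3). The function

$$q\mapsto\sum_{R=1}^\infty\sum_{j=0}^\infty e^{-(\kappa+1)R}\,2^{j\nu s}\,S_{R,2^{-j}}(q)$$

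is integrable over $\mathcal C$, and hence finite almost everywhere. Fix a $q$ at which it is finite. Then

$$|E_q(x,R,\varepsilon)|\le C_q\,e^{(\kappa+1)R/\nu}\,\varepsilon^s\qquad\forall x\in U.$$

This holds first for integer $R$ and dyadic $\varepsilon$. By monotonicity, it extends to all $R\ge1$ and $\varepsilon\in(0,1]$ with a larger $C_q$.

The set $E_q(x,R,\varepsilon)$ contains $\pi_mA(x,R,\varepsilon)$, where $A$ is formed with $g_q$. The same argument works for each coordinate direction. So $g_q$ satisfies (3.1) for almost every $q$. As $g_q$ is tempered, it satisfies (3.2), and Lemma 3.3 gives the shadow condition of some order $a>2k-1$. Statement 1 follows from Theorem 3.8.

Now let $n<K$, and apply Lemma 4.4 in case (ii). The integral of $S_{R,2^{-j}}$ tends to zero as $j\to\infty$. Hence, for almost every $q$, we have $\inf_jS_{R,2^{-j}}(q)=0$ for all $R\in\mathbb N$. The tangential zeros of $g_q$ satisfy

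$$\pi_m(T(x)\cap Q_R)\subset E_q(x,R,\varepsilon)\qquad\forall\varepsilon>0.$$

It follows that $|\pi_mT(x)|=0$ for all $x\in U$ simultaneously. The same holds for the other projections, for almost every $q$. The hypersurface $Z^*(x)$ is a countable union of Lipschitz graphs over subsets of the coordinate hyperplanes. Therefore $\mathcal H^{m-1}(T(x))=0$, and Theorem 3.8 gives statement 2. ∎

**COROLLARY 4.6.** *Let $g$ be tempered and assume* (1.3)*. For almost every $q\in\mathcal P_{m-2}$, the function $\varphi_q$ is continuously differentiable on $\mathbb R^n$, and* (1.2) *holds for $g_q$ at every $x$. For every $n\ge\binom{2m}{m}$, there is a polynomial $g$ for which this conclusion is false.*

*Proof.* Take $D=m-2$. Then

$$\frac Nm=\frac1m\binom{2m-3}{m-1}=\frac1{8m-4}\binom{2m}{m},$$

so $n\le N/m-m$. Since $K>N/m-1$, we have $n<K$ and

$$(m-1)K-\frac{DN}{m}>\frac Nm-(m-1)>n.$$

Thus both statements of Theorem 4.5 apply with $k=1$. The last assertion follows from Proposition 2.2, which covers all $q$ in a neighborhood of zero. ∎

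*Remark* 4.1. Fewer decision variables require only perturbations of lower degree. For $m\ge6$ and $n\le m-3$, statement 1 of Theorem 4.5 holds with $k=1$ and affine $q$. For fixed $D\ne2$ and $k=1$, the bound (4.5) is $(1-o(1))\binom{m+D}{D}$ as $m\to\infty$, and this is asymptotically exact. Indeed, let $n=\binom{m+D}{D}$ and $g=\sum_{|\alpha|\le D}x_\alpha z^\alpha$. For every $q\in\mathcal P_D$, there is an $x$ with $g_q(x,\cdot)\equiv0$. There $\varphi_q(x)=1$, whereas $\varphi_q(x+te_0)=0$ for all $t>0$.

## 5. Concluding remarks.

In the gradient formula of [16], convexity and strict feasibility of the mean serve to control nearly singular zeros, the number of zeros on lines, and tangential rays. For tempered data in the range (1.3), arbitrarily small polynomial perturbations provide enough control at all decisions at once.

Several questions remain open. The largest $n$ for which the conclusion of Corollary 4.6 holds is determined here only up to a factor of about $8m$. We have treated a single inequality, and condition (3.2) stops short of the borderline growth rate allowed for convex data in [8]. Finally, the integrand in (1.2) is integrable but may be unbounded near tangential rays, so the variance of the associated sampling scheme needs a separate analysis.

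## Appendix.

*Proof of Lemma* 4.3. We may assume that $|E|>0$. Put $\sigma:=\nu-K>0$. Choose $\lambda\in(0,1)$ with $\deg_i\Delta\le\lambda\sigma$ for all $i$, and put $B:=\log(2R/(1-\lambda))$.

We start in one dimension. Let $\rho$ be a bounded probability density on $[-R,R]$. Its entropy $H(\rho):=-\int\rho\log\rho$ satisfies $H(\rho)\le\log(2R)\le B$. For every $c\in\mathbb C$,

$$\int_{-R}^R|t-c|^{-\lambda}\,dt\le\frac{2R^{1-\lambda}}{1-\lambda}\le e^B.$$

By Jensen's inequality,

$$H(\rho)-\lambda\int\rho(t)\log|t-c|\,dt=\int_{\{\rho>0\}}\rho(t)\log\frac{|t-c|^{-\lambda}}{\rho(t)}\,dt\le B.$$

Let $P$ be a polynomial in one variable, of degree $\gamma$ and with leading coefficient $c_P$. Factoring it over $\mathbb C$ gives

$$\int\rho\log|P|\ge\log|c_P|+\frac\gamma\lambda\,\big(H(\rho)-B\big). \tag{A.1}$$

Now let $W$ be uniformly distributed on $E$. Let $H_i$ be the expected entropy of the conditional density of its $i$th coordinate, given the preceding ones. All marginal densities of $W$ are bounded and have bounded support. Hence these conditional densities are almost surely bounded, and the $H_i$ are finite. The product of the conditional densities, evaluated at $W$, equals $1/|E|$. Therefore

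$$H_i\le B,\qquad\sum_{i=1}^{m-1}H_i=\log|E|. \tag{A.2}$$

Take independent copies $W_1,\dots,W_K$ of $W$, and order the scalar variables $W_{j,i}$ lexicographically by $(j,i)$. Regard $\Delta$ as a polynomial in the last variable. Its leading coefficient is a nonzero polynomial in the earlier variables, so it is nonzero almost surely. Apply (A.1) conditionally on the earlier variables and take expectations. Then repeat this step with the leading coefficient in place of $\Delta$, until no variable is left. All expectations are defined, because the logarithms are bounded above.

The procedure selects a term $c_0\prod_{j,i}w_{j,i}^{\gamma_{j,i}}$ of $\Delta$ with $c_0\ne0$, and this term depends on $\Delta$ alone. By independence of the copies, it yields

$$\mathbb E\log|\Delta(W_1,\dots,W_K)|\ge\log|c_0|+\frac1\lambda\sum_{j,i}\gamma_{j,i}\,(H_i-B).$$

We have $\sum_j\gamma_{j,i}\le\deg_i\Delta\le\lambda\sigma$. By (A.2), the right-hand side is therefore at least $\log|c_0|+\sigma\big(\log|E|-(m-1)B\big)$. A final application of Jensen's inequality gives

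$$|E|^{-K}\int_{E^K}|\Delta|\ge|c_0|\Big(\frac{1-\lambda}{2R}\Big)^{(m-1)\sigma}|E|^\sigma,$$

which is the assertion. ∎

## REFERENCES

[1] A. Aizenbud and N. Avni, *Representation growth and rational singularities of the moduli space of local systems*, Invent. Math., 204 (2016), pp. 245–316.

[2] J. Alexander and A. Hirschowitz, *Polynomial interpolation in several variables*, J. Algebraic Geom., 4 (1995), pp. 201–222.

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] M. C. Brambilla and G. Ottaviani, *On the Alexander–Hirschowitz theorem*, J. Pure Appl. Algebra, 212 (2008), pp. 1229–1251.

[5] G. Contador, P. Pérez-Aros, and E. Vilches, *Differentiability and Approximation of Probability Functions under Gaussian Mixture Models*, preprint, arXiv:2411.02721, 2024.

[6] H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.

[7] P. T. Gressman, *Geometric averaging operators and nonconcentration inequalities*, Anal. PDE, 15 (2022), pp. 85–122.

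[8] A. Hantoute, R. Henrion, and P. Pérez-Aros, *Subdifferential characterization of probability functions under Gaussian distribution*, Math. Program., 174 (2019), pp. 167–194.

[9] B. R. Hunt, T. Sauer, and J. A. Yorke, *Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc. (N.S.), 27 (1992), pp. 217–238.

[10] V. Yu. Kaloshin and B. R. Hunt, *Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms* I, Ann. of Math. (2), 165 (2007), pp. 89–170.

[11] A. Prékopa, *Stochastic Programming*, Kluwer, Dordrecht, The Netherlands, 1995.

[12] A. Reiser, *Pushforwards of Measures on Real Varieties under Maps with Rational Singularities*, preprint, arXiv:1807.00079, 2018.

[13] J. O. Royset and E. Polak, *Extensions of stochastic optimization results to problems with system failure probability functions*, J. Optim. Theory Appl., 133 (2007), pp. 1–18.

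[14] S. Uryas'ev, *Derivatives of probability functions and integrals over sets given by inequalities*, J. Comput. Appl. Math., 56 (1994), pp. 197–223.

[15] W. van Ackooij, C. Chiu, W. de Oliveira, and P. Pérez-Aros, *Lipschitz Gradient Guarantees for Probability Functions and a New Algorithm for Probability Maximization*, preprint, Optimization Online, 2026.

[16] W. van Ackooij and R. Henrion, *Gradient formulae for nonlinear probabilistic constraints with Gaussian and Gaussian-like distributions*, SIAM J. Optim., 24 (2014), pp. 1864–1889.

[17] W. van Ackooij and R. Henrion, *(Sub-)gradient formulae for probability functions of random inequality systems under Gaussian distribution*, SIAM/ASA J. Uncertain. Quantif., 5 (2017), pp. 63–87.

[18] W. van Ackooij and J. Malick, *Second-order differentiability of probability functions*, Optim. Lett., 11 (2017), pp. 179–194.

[19] W. van Ackooij and P. Pérez-Aros, *Gradient formulae for nonlinear probabilistic constraints with non-convex quadratic forms*, J. Optim. Theory Appl., 185 (2020), pp. 239–269.

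[20] W. van Ackooij and P. Pérez-Aros, *Gradient formulae for probability functions depending on a heterogenous family of constraints*, Open J. Math. Optim., 2 (2021), article 7.

[21] W. van Ackooij, P. Pérez-Aros, and C. Soto, *Probability Functions Generated by Set-Valued Mappings: A Study of First Order Information*, preprint, arXiv:2304.09932, 2023.

[22] K. Wang and G. Stadler, *Infinite-Dimensional Spherical-Radial Decomposition for Probabilistic Functions, with Application to Constrained Optimal Control and Gaussian Process Regression*, preprint, arXiv:2603.19907, 2026.

[23] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264 (1983), pp. 495–515.
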